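# Steady States of Sparse Directed Random Networks: Mean Field Theory on Every Attractor and a Sharp First Order Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory treats a random network as if its wiring were redrawn at every step, and its standard justification fails after a time logarithmic in the network size. We prove that it nevertheless governs the steady state of directed networks with frozen wiring. The neurons have finitely many states and arbitrary independent, identically distributed rules, with a fixed finite mean number of uniformly chosen inputs. They are updated synchronously or with a fixed probability per step. With high probability, from every initial state, the error in the mean field equation is small on average over a time window whose length does not depend on the network size. Hence on every attractor, and under every stationary law, the distribution of the activity is asymptotically invariant under the mean field map. We then treat excitatory threshold networks with synchronous updating at positive temperature. Whenever their mean field map has a bistable range of connectivities, the stationary activity jumps at a sharp, possibly size dependent, connectivity strictly inside that range.

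---

Random networks of threshold or Boolean elements are usually analyzed in the annealed, or mean field, approximation [1]. For sparse directed networks of $N$ neurons it is exact when the initial state is independent of the wiring and the ancestors of a neuron form a tree, which holds for times of order $\log N$ [2,3]. Cavity and generating functional solutions likewise let $N\to\infty$ before $t\to\infty$ [4]. The steady state requires the opposite order. A state on an attractor depends on the whole wiring, so the inputs of a neuron might be correlated. Support for mean field theory in this regime has come from simulations [5], from counts of fixed points and short cycles [6], and from persistence theorems for a particular contact process [7].

Barabási [8] met this difficulty when he predicted a first order transition in the activity as the connectivity grows. He noted that his mean field calculation neglects the frozen wiring and does not give the steady state. He therefore turned to simulations, and reported that the transition survives asymmetric synapses, inhibition and random updating. A discontinuity has since been proved for the long-lived state of a threshold contact process on random regular graphs [9]. That process has an absorbing state, so the question of which phase is stationary does not arise.

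Here we close this gap for directed networks. We show that the mean field equation holds at most times along *every* trajectory, including those whose initial state is chosen with knowledge of the wiring. No noise, monotonicity or contraction is needed, so chaotic deterministic networks are covered. We then prove a sharp first order transition for the asymmetric, excitatory, synchronous model of Ref. [8] at positive temperature.

Each of the $N$ neurons takes values in a set $A$ of $q\ge2$ states. We identify $A$ with the vertices of the simplex $\Delta$ of probability vectors. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\langle\cdot\rangle$ for the average over neurons. The *activity* of $y\in\Delta^N$ is $x(y)=\langle y_i\rangle$. When $A=\{0,1\}$ we identify it with the fraction of active neurons.

A *rule* $r$ consists of a number $k\ge0$ of inputs and a map $p_r:A^k\to\Delta$, extended multilinearly to $\Delta^k$. The extension is 1-Lipschitz in each argument. The rules $r_i$ are independent, with a common law that does not depend on $N$ and has $c=\mathbb Ek<\infty$. The list $\partial i$ of inputs of neuron $i$ is drawn independently and uniformly from the $N$ neurons. Rules and inputs form the *network*, which is then frozen. We write $p_i=p_{r_i}$.

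Fix $\alpha\in(0,1]$. At each step neuron $i$ is refreshed with probability $\alpha$, and then draws $s_i(t+1)$ from $p_i(s_{\partial i}(t))$. Otherwise it keeps its state. We generate these choices from independent coins and uniform variables, the *noise*, so that one noise realization drives all initial states. We put $x(t)=x(s(t))$. "With high probability" (whp) refers to the choice of the network as $N\to\infty$.

*Mean field theory (MFT)—* If the inputs were redrawn at every step, the activity would follow the map
$$F(x)=(1-\alpha)x+\alpha\bar p(x),\qquad \bar p(x)=\mathbb E\,p_r(x,\dots,x),\tag{1}$$
which is $(1+c)$-Lipschitz.

The *excitatory model* has $A=\{0,1\}$, $\alpha=1$, and a Poisson number of inputs with mean $c$. A neuron with $m$ active inputs fires with probability
$$\varphi(m)=\tfrac12\big[1+\tanh((m-\theta)/T)\big],\qquad T>0 .$$
The probability of having no loops or repeated synapses is bounded away from zero. Conditioning on this event gives independent directed synapses with connectivity $\rho=c/(N+c)$, so our results also hold for that ensemble. The map (1) becomes
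$$F_c(x)=G(cx),\qquad G(h)=e^{-h}\sum_{m\ge0}\varphi(m)\frac{h^m}{m!},$$
the large $N$ form of the recursion in Ref. [8].

*Phase diagram—* The fixed points of $F_c$ are the values $G(h)$ with $h/G(h)=c$. The derivative of $h/G(h)$ has the sign of $W=G-hG'$. We have $W(0)>0$, $W(\infty)=1$ and $W'=-hG''$. The difference $\varphi(m+2)-2\varphi(m+1)+\varphi(m)$ has the sign of $\theta-m-1$. By Descartes' rule, $G''$ changes sign at most once, from positive to negative. This leaves two cases.

(a) $W\ge0$. Then $F_c$ has a unique fixed point, continuous in $c$.

(b) $W<0$ exactly on an interval $(h_1,h_2)$. Put $c_-=h_2/G(h_2)$ and $c_+=h_1/G(h_1)$. There are continuous increasing branches of fixed points $x_0(c)\le G(h_1)$ for $c\le c_+$, and $x_1(c)\ge G(h_2)$ for $c\ge c_-$. For $c_-<c<c_+$ there is exactly one more fixed point, $x_u(c)$, which decreases strictly from $G(h_2)$ to $G(h_1)$. The difference $F_c(x)-x$ is negative on $(x_0,x_u)$ and positive on $(x_u,x_1)$.

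Case (b) occurs for every $\theta>1$ when $T$ is small. Indeed, the $T\to0$ limit of $G$ vanishes at least to second order at $h=0$, which makes the limit of $W$ negative for small $h$.

*Steady state behavior—* We return to general rules. Our main result is the following.

**Theorem 1.** *For all $\varepsilon,K>0$ there is $n_0$ such that, for each fixed $n\ge n_0$, the network whp has the following property. Outside a set of noise realizations of probability at most $e^{-KN}$, all $q^N$ initial states satisfy*
$$\frac1n\sum_{t=0}^{n-1}\big|x(t+1)-F(x(t))\big|\le\varepsilon .\tag{2}$$

Since the initial state is arbitrary, the window may be placed at any time. For deterministic dynamics there is no exceptional set, and (2) holds in every window of every trajectory.

The time average is necessary. Let $\alpha=1$ and let each neuron copy a single input, so that $F(x)=x$. Activating exactly the neurons that have no outputs gives $x(0)\approx e^{-1}$ and $x(1)=0$.

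**Corollary 2.** *The supremum of $\mathbb E_\pi|x(1)-F(x(0))|$ over all stationary laws $\pi$ of the network tends to zero in probability. So does the largest Wasserstein distance from the law of the activity under such a $\pi$ to the set of $F$-invariant probability measures. If $A=\{0,1\}$ and $F$ is nondecreasing, the stationary activity concentrates near the fixed points of $F$.*

The uniform law on a limit cycle is stationary, so this covers every attractor of a deterministic network, whatever its period.

*Proof.* By stationarity, (2) bounds the expectation by $\varepsilon+2e^{-KN}$. This also bounds the distance between the law of $x$ and its image under $F$. By compactness, almost invariant laws are close to invariant ones. For a continuous nondecreasing map of $[0,1]$ every orbit converges to a fixed point, so the invariant measures are carried by the fixed points. ∎

The same argument applies to the empirical law of $x(0),\dots,x(n-1)$. Thus:

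(∗) *For $A=\{0,1\}$ and nondecreasing $F$, Theorem 1 holds with (2) replaced by the statement that $x(t)$ is within $\varepsilon$ of a fixed point at all but $\varepsilon n$ of these times.*

The proof of Theorem 1 has three steps. Step (i) bounds how far the choice of initial state can bias the wiring. Step (ii) removes this bias for recurrent orbits of firing *probabilities*. Step (iii) shows that every trajectory, recurrent or not, can be averaged into such orbits.

**(i) Counting trajectories.** Fix a horizon $n$ and let $B=A^{n+1}$. Let $\omega_i$ consist of the rule and the noise of neuron $i$. A neuron with initial state $a$, data $\omega$ and input trajectories $\mathbf b=(b_1,\dots,b_k)$ follows a trajectory $\Gamma(a,\omega,\mathbf b)\in B$.

Let $X^s\in B^N$ be the array of trajectories started from $s$. Its *type* $\mu^s$ is the empirical distribution of its rows. For a type $\mu$, let $\mu_t$ be its marginal at time $t$. Let $\mathbb E_\mu$ denote the average over $\omega$ and over independent $b_1,\dots,b_k$ of law $\mu$. The next bound is a weighted first moment count, in the spirit of Refs. [6,10].

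**Lemma 1.** *For each type $\mu$ let $w_\mu\ge0$ satisfy $\sum_a\mathbb E_\mu w_\mu(a,\omega,\mathbf b)\le1$. Then whp*
$$\mathbb E_{\rm noise}\sum_{s\in A^N}\prod_i w_{\mu^s}(s_i,\omega_i,X^s_{\partial i})\le e^{\sqrt N}.\tag{3}$$

*Proof.* The arrays $X^s$ are exactly the solutions of the equations $X_i=\Gamma(X_i(0),\omega_i,X_{\partial i})$. Fix a deterministic array $X$ of type $\mu$. The pairs $(\omega_i,X_{\partial i})$ are independent and have the law used in $\mathbb E_\mu$. After averaging over the network, $X$ therefore contributes $\prod_i\psi_\mu(X_i)$, where
$$\psi_\mu(b)=\mathbb E_\mu\big[w_\mu(b(0),\omega,\mathbf b)\,\mathbf 1\{\Gamma(b(0),\omega,\mathbf b)=b\}\big].$$
Since $\sum_b\psi_\mu(b)\le1$, all arrays of type $\mu$ together contribute at most 1. There are at most $(N+1)^{|B|}$ types, and Markov's inequality gives (3). ∎

Suppose that $0\le f_\mu\le1$ and that $\mathbb E_\mu f_\mu(a,\omega,\mathbf b)\le e^{-\lambda_\mu}$ for every $a$, with $\lambda_\mu>0$. Since $e^{\lambda f}\le1+e^\lambda f$, the weight $e^{\lambda_\mu f_\mu}/(2q)$ is admissible. Hence whp, outside a set of noise realizations of probability at most $e^{-KN}$, every $s$ satisfies
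$$\big\langle f_{\mu^s}(s_i,\omega_i,X^s_{\partial i})\big\rangle\le\frac{K+1+\log 2q}{\lambda_{\mu^s}}.\tag{4}$$
The numerator does not depend on the horizon. Whatever is very rare for independent inputs is therefore rare along every true trajectory.

**(ii) Recurrent orbits of probabilities.** The idea is to restart the network from a random state. Recurrence lets us infer the initial law of a neuron from the later behavior of its inputs. In (3), the entropy of the random state then cancels the cost of guessing it.

**Lemma 2.** *For $\varepsilon\in(0,1)$ there are $\delta>0$, an integer $m$, a nondecreasing integer function $g(u)>u$, and numbers $\eta_M>0$ such that the following holds whp for each fixed $M$. Let $y(0),\dots,y(M)\in\Delta^N$ be any sequence with*
$$\sum_{u<M}\big\langle|y_i(u+1)-(1-\alpha)y_i(u)-\alpha p_i(y_{\partial i}(u))|\big\rangle\le\eta_M .\tag{5}$$
*Suppose there are times $0=u_0<\dots<u_m\le M$ with*
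$$u_l\ge g(u_{l-1}),\qquad \frac1m\sum_{l=1}^m\big\langle|y_i(u_l)-y_i(0)|\big\rangle\le\delta .\tag{6}$$
*Then $|x(y(1))-F(x(y(0)))|\le3\varepsilon$.*

*Proof.* Put $\beta=\varepsilon^2/8$, $\delta=\beta\varepsilon^2/(16q)$ and $m=\lceil4q/\delta^2\rceil$.

Call $i$ *treelike* if the walks of length at most $M$ from $i$ along inputs end at distinct neurons. The input neighborhoods converge in probability, in empirical distribution, to a Galton–Watson tree. So whp all but $o(N)$ neurons are treelike, and the number of neurons within a fixed depth has a limiting distribution. The numbers $d_j$ of outputs are multinomial given their sum, so whp $\langle d_j^2\rangle\le D:=c^2+c+1$. All $o(1)$ terms below are uniform in $y$.

Let $z(0)=y(0)$ and $z_i(u+1)=(1-\alpha)z_i(u)+\alpha p_i(z_{\partial i}(u))$. By Cauchy–Schwarz, $e_u=\langle|z_i(u)-y_i(u)|\rangle$ obeys
$$e_{u+1}\le e_u+\sqrt{2De_u}+\eta_M .$$
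Choose $\eta_M\le\varepsilon$ so small that $e_u\le\delta$ for all $u\le M$.

Run the network with fresh noise from independent states $\sigma_i(0)$ of laws $y_i(0)$. By induction on the tree, $\mathbb E\sigma_i(u)=z_i(u)$ for treelike $i$ and $u\le M$.

We next bound correlations in time. Let $i$ be treelike, with at most $v$ neurons within depth $u$, and let $u<u'\le M$. Resample the initial states of these neurons and their noise before time $u$. The resampled value of $\sigma_i(u')$ is independent of $\sigma_i(u)$. It equals the original value if all these neurons are refreshed at each of $u+1$ consecutive steps between times $u$ and $u'$, because agreement then spreads from depth $u$ to the root. Hence
$$\mathbb E\big[(\sigma_i(u)-z_i(u))\cdot(\sigma_i(u')-z_i(u'))\big]\le2\big(1-\alpha^{v(u+1)}\big)^{\lfloor(u'-u)/(u+1)\rfloor}.$$
For the other neurons the left side is at most 2. Choose first $v=v(u)$ and then $g(u)$ so that its average over $i$ is at most $\delta^2/(2q)+o(1)$ whenever $u'\ge g(u)$. Also require $2(1-\alpha)^{g(0)}\le\delta$. These choices do not depend on $M$. Expanding the square gives, for large $N$,
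$$\mathbb E\Big\langle\Big|\frac1m\sum_{l=1}^m\big(\sigma_i(u_l)-z_i(u_l)\big)\Big|\Big\rangle\le\sqrt{q\Big(\frac1m+\frac{\delta^2}{2q}+o(1)\Big)}\le\delta .$$

Fix $a_0\in A$ and define
$$\hat\sigma(\omega,\mathbf b)=\frac1m\sum_{l=1}^m\Gamma(a_0,\omega,\mathbf b)(u_l),\qquad Q(a)=(1-\beta)\hat\sigma(a)+\beta/q .$$
Let $\hat\sigma_i$ and $Q_i$ be their values for the data and inputs of neuron $i$ in the process $\sigma$. Replacing $\sigma_i(0)$ by $a_0$ in $\Gamma$ has no effect after the first refresh. Adding this error, the last estimate, $e_{u_l}$ and (6), we get
$$\mathbb E\langle|\hat\sigma_i-y_i(0)|\rangle\le4\delta .$$
The logarithm is $(q/\beta)$-Lipschitz above $\beta/q$. With $H$ the Shannon entropy, it follows that
$$\big\langle H(y_i(0))+\mathbb E\log Q_i(\sigma_i(0))\big\rangle\ge\log(1-\beta)-4q\delta/\beta\ge-\varepsilon^2/2 .\tag{7}$$

For $\xi\in\{-1,1\}^A$ take, with horizon $M$,
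$$w_\mu(a,\omega,\mathbf b)=Q(a)\exp\big\{\varepsilon\,\xi\cdot[p_r(\mathbf b(0))-\bar p(\mu_0)]-\varepsilon^2/2\big\}.$$
This is admissible by Hoeffding's lemma. It depends on $y$ only through the times $u_l$, so whp (3) holds for all of these finitely many weights. Jensen's inequality bounds the logarithm of the left side of (3) from below by
$$\sum_iH(y_i(0))+\mathbb E\sum_i\log w(\sigma_i(0),\omega_i,\sigma_{\partial i}).$$
We have $\mathbb Ep_i(\sigma_{\partial i}(0))=p_i(y_{\partial i}(0))$ for treelike $i$, and $\mathbb E|x(\sigma(0))-x(y(0))|\le\sqrt{q/N}$. With (7) this gives
$$\varepsilon\,\xi\cdot\big[\langle p_i(y_{\partial i}(0))\rangle-\bar p(x(y(0)))\big]\le\varepsilon^2+o(1).$$
Maximizing over $\xi$ and using the term $u=0$ of (5) proves the lemma. ∎

**(iii) Averaging a trajectory.** Regard the times $0,\dots,n-1$ as a cycle, and let $\tau$ be uniform on it. For a trajectory $b$ and a set $C$ of times, let $b[C]$ be the average of $b(t)$ over $t\in C$. Given a partition of the cycle, $\mathbb E_C$ averages over the cell $C$ that contains $\tau$. An array $X$ and a cell $C$ define the sequence
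$$y_i^C(u)=X_i[C+u].$$
The next lemma combines the pinning argument of Ref. [11] with the energy argument behind strong regularity lemmas [12].

**Lemma 3.** *Given $\varepsilon,\delta,m,g$ as above and positive numbers $\zeta_M$, there is $L$ with the following property. For every $n$ and every array of type $\mu$ there are $M\le L$ and a partition $\mathcal P$ into at most $L$ cells, both determined by $\mu$, such that:*

1. *each of $x(t)$ and $x(t+1)$, with time read cyclically, varies by at most $\varepsilon$ on a cell;*
2. *$y^C$ satisfies (6), for suitable times, with probability at least $1-2\varepsilon$ over $C$;*
3. *for all $u<M$,*
$$\mathbb E_\mu\mathbb E_C\Big|\frac1{|C|}\sum_{t\in C}p_r(\mathbf b(t+u))-p_r(\mathbf b[C+u])\Big|\le\zeta_M .$$

*Proof.* We first refine an arbitrary partition $\mathcal P_0$ with at most $\nu$ cells, and choose $\mathcal P_0$ at the end. Put
$$M_0=0,\qquad R_l=g(M_{l-1}),\qquad M_l=\lceil R_l\nu m/\varepsilon\rceil,\qquad M=M_m .$$

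Let $S$ be the bijection that sends $t$ to the next time in its $\mathcal P_0$-cell. Its forward displacements sum to $n$ on each cell. The total displacement $u_l(t)$ under $S^{R_l}$ is therefore at least $R_l$ and has mean at most $R_l\nu$. Call $t$ *recurrent* if $u_l(t)\le M_l$ for all $l\le m$. Then $\tau$ is recurrent with probability at least $1-\varepsilon$, and recurrent times satisfy $u_l\ge g(u_{l-1})$.

Let $\mathcal P_1$ record the $\mathcal P_0$-cells of $t,\dots,t+M$. Let it also record the cells of $x(t)$ and $x(t+1)$ in a fixed finite partition of $\Delta$ into sets of diameter at most $\varepsilon$. This ensures property 1. Recurrence, and the values $u_l$ at recurrent times, are constant on the cells of $\mathcal P_1$.

For property 3, take independent $b_1,b_2,\dots$ of law $\mu$ and put $Z_j=(b_j(\tau),\dots,b_j(\tau+M-1))$. Let $H_j$ be the conditional entropy of $Z_{j+1}$ given all the $b$'s, the $\mathcal P_1$-cell of $\tau$, and $Z_1,\dots,Z_j$. By exchangeability $H_j$ is nonincreasing, and it lies in $[0,M\log q]$.

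Choose $k\ge1$ so that a rule has more than $k$ inputs with probability at most $\zeta_M/4$. Choose an integer $R\ge8kM\log q/\zeta_M^2$. Some $j<Rk$ has $H_j-H_{j+k}\le M\log q/R$. Under the conditioning in $H_j$, the mean relative entropy between the law of $(Z_{j+1},\dots,Z_{j+k})$ and the product of its marginals is
$$kH_j-(H_j+\dots+H_{j+k-1})\le kM\log q/R\le\zeta_M^2/8 .$$
Fix $b_1,\dots,b_j$ for which this bound holds, and refine $\mathcal P_1$ by $Z_1,\dots,Z_j$ to obtain $\mathcal P$. Pinsker's inequality gives property 3. The number of cells is at most a number $\nu^+\ge\nu$ that depends on $\nu$ but not on $n$ or $\mu$.

It remains to choose $\mathcal P_0$. Let $\mathcal E_\nu\in[0,1]$ be the maximum of $\langle\mathbb E_C\|X_i[C]\|^2\rangle$ over partitions with at most $\nu$ cells, and put $\gamma=(\varepsilon\delta)^2/(4q)$. One of the first $\lceil1/\gamma\rceil$ terms $\nu$ of the sequence $1,1^+,1^{++},\dots$ satisfies $\mathcal E_{\nu^+}-\mathcal E_\nu\le\gamma$. This bounds $M$ and $\nu^+$ by a constant $L$. Let $\mathcal P_0$ attain $\mathcal E_\nu$.

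By Pythagoras' theorem, refining $\mathcal P_0$ into at most $\nu^+$ cells changes the cell averages by at most $\gamma$ in mean square. Both $\mathcal P$ and its image under $S^{R_l}$ are such refinements. Moreover $C$ and $S^{R_l}C$ have equal size and lie in the same $\mathcal P_0$-cell. Hence
$$\mathbb E_C\big\langle|X_i[S^{R_l}C]-X_i[C]|\big\rangle\le2\sqrt{q\gamma}=\varepsilon\delta .$$
For recurrent cells, $S^{R_l}C=C+u_l$. Averaging over $l$ and applying Markov's inequality gives property 2. ∎

*Proof of Theorem 1.* Take the data of Lemma 2, and apply Lemma 3 with
$$\lambda_M=\frac{2M(K+1+\log2q)}{\varepsilon\eta_M},\qquad\zeta_M=e^{-\lambda_M}.$$
For each type $\mu$, with its $M$ and $\mathcal P$, put $b_0=\Gamma(a,\omega,\mathbf b)$ and
$$f_\mu=\frac1{2M}\sum_{u<M}\mathbb E_C\big|b_0[C+u+1]-(1-\alpha)b_0[C+u]-\alpha p_r(\mathbf b[C+u])\big|\in[0,1].$$

Under $\mathbb E_\mu$ the noise is independent of the inputs. The vectors $b_0(t+1)-(1-\alpha)b_0(t)-\alpha p_r(\mathbf b(t))$ are therefore martingale differences, with mean square norm at most 1. For each $u$, their cell averages contribute at most $\sum_C\sqrt{q|C|}/n\le\sqrt{qL/n}$. The one step that closes the cycle contributes at most $2/n$. By property 3,
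$$\mathbb E_\mu f_\mu\le\tfrac12\big(\sqrt{qL/n}+2/n+\zeta_M\big)\le e^{-\lambda_M}$$
for all $\mu$, once $n$ exceeds some $n_0$.

Now (4) shows that, for every initial state, the left side of (5) for $y^C$ has mean at most $\varepsilon\eta_M$ over $C$. So (5) and (6) both hold on cells that cover a fraction at least $1-3\varepsilon$ of the times. Lemma 2 holds whp for all $M\le L$ and all sequences $y$, so it applies on these cells. With property 1 it gives
$$|x(t+1)-F(x(t))|\le(5+c)\varepsilon$$
at their times $t\ne n-1$. The average in (2) is thus at most $(11+c)\varepsilon+2/n$. Rescaling $\varepsilon$ completes the proof. ∎

*Phase transition—* The excitatory model has a unique stationary law $\pi_c$. Corollary 2 confines its activity to the fixed points of $F_c$, but does not say which one is selected. We have no Gibbs formula for $\pi_c$, so we compare crossing probabilities instead. Convergence in probability below refers to the network and to a sample from $\pi_c$.

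**Theorem 3.** *Consider the excitatory model with fixed $\theta$ and $T>0$.*

*In case (a), the stationary activity converges in probability to the unique fixed point of $F_c$, for every $c$.*

*In case (b), there is a deterministic sequence $c_N$ with*
$$c_-<\liminf c_N\le\limsup c_N<c_+$$
*such that the following holds for all fixed $c$ and $\delta>0$. The stationary activity converges in probability to $x_0(c)$ along those $N$ with $c\le c_N-\delta$, and to $x_1(c)$ along those $N$ with $c\ge c_N+\delta$.*

In case (b) the activity thus jumps by at least $G(h_2)-G(h_1)$ within a window of connectivities $\rho$ of width $o(1/N)$.

*Proof.* Corollary 2 settles case (a), and case (b) for $c\notin[c_-,c_+]$. Let $c_-<c<c_+$. Realize the dynamics by letting neuron $i$ fire at time $t+1$ when a uniform variable $U_i(t)$ is at most its firing probability. Trajectories then increase with the initial state and with the set of synapses. Put $\varphi_0=\varphi(0)>0$.

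Fix a level $x_*\in(G(h_1),G(h_2))$. A block of $n$ consecutive times is *up* if $x(t)>x_*$ at more than half of them, and *down* otherwise. Let $\mathcal U$ be the event that the block $[n,2n)$ is up. For a given network define:

- $R_\uparrow$, the probability of $\mathcal U$ from the silent state;
- $\bar R_\uparrow\ge R_\uparrow$, its probability when the neurons start active independently with probability $\varphi_0$;
- $R_\downarrow$, the probability that $\mathcal U$ fails from the fully active state.

**(i) Crossings are exponentially rare.** We claim that there are $I,K>0$, independent of $n$, such that whp
$$e^{-KN}\le R_\uparrow,\,R_\downarrow\le e^{-IN}.\tag{8}$$

Apply Lemma 1 with horizon $2n$ and the weights
$$\mathbf 1\{a=0\}\exp\{\pm4\beta[b_0(t+1)-F_c(\mu_t)]-2\beta^2\},$$
which are admissible by Hoeffding's lemma. Whp, the trajectory from the silent state satisfies $|x(t+1)-F_c(x(t))|\le\beta$ for all $t<2n$, except with probability at most $e^{-\beta^2N}$. The same holds from the fully active state.

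Choose $z<x_*<z'$ and $\beta>0$ with $F_c(z)+\beta\le z$ and $F_c(z')-\beta\ge z'$. The two trajectories then stay below $z$ and above $z'$, respectively. This gives the upper bounds.

For the lower bounds, switch all neurons in the first step. Switching them on has probability $\varphi_0^N$. Switching them off has probability $\prod_i(1-\varphi(k_i))$, and $-\log(1-\varphi(k))=O(1+k)$.

**(ii) Balance of crossings.** We claim that for each $\gamma>0$ and each sufficiently large fixed $n$, whp
$$\begin{aligned}\pi_c(\text{up})\,R_\downarrow&\le e^{\gamma N}R_\uparrow&&\text{if }x_*<x_u(c),\\ \pi_c(\text{down})\,\bar R_\uparrow&\le e^{\gamma N}R_\downarrow&&\text{if }x_*>x_u(c).\end{aligned}\tag{9}$$

Let $\Phi$ be the stationary probability that $[0,n)$ is down and $[n,2n)$ is up. By stationarity it equals the probability of the opposite change. Given the history before time 0, the block $[n,2n)$ is down with probability at least $R_\downarrow$ and up with probability at least $\bar R_\uparrow$. Comparing it with the block $[-n,0)$ shows that both left sides of (9) are at most $2\Phi$.

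Suppose $x_*<x_u$, and take a small $\varepsilon<x_u-x_*$. Drive the stationary trajectory and the trajectory from the silent state with the same noise. Outside probability $e^{-KN}$, statement (∗) applies to both. If the stationary block $[0,n)$ is down, there is then a time $1\le t<n$ at which both activities are within $\varepsilon$ of $x_0$. The two states are ordered, so they differ on a set $S$ of at most $2\varepsilon N$ neurons.

For fixed $t$ and $S$, let $E_{t,S}$ be the event that the trajectory from the silent state satisfies $\mathcal U$ when $S$ is switched on at time $t$. This event is independent of the variables $U_i(t-1)$, $i\in S$. If it occurs and these variables are all at most $\varphi_0$, then $\mathcal U$ occurs without intervention. So $\mathbb P(E_{t,S})\le\varphi_0^{-|S|}R_\uparrow$, and
$$\Phi\le e^{-KN}+n\sum_{|S|\le2\varepsilon N}\varphi_0^{-|S|}R_\uparrow .$$
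For small $\varepsilon$, this and (8) give the first line of (9).

For the second line, bound the probability of the opposite change using the trajectory from the fully active state. Switching off $S$ now uses the events $U_i(t-1)>\varphi(k_i)$. By Cauchy–Schwarz, whp their joint probability is at least $e^{-O(\sqrt\varepsilon)N}$, uniformly in $S$. The rest is unchanged.

**(iii) New synapses lower the barrier.** Let $c'>c$, and obtain the second network by giving each neuron a Poisson number of new inputs with mean $c'-c$. We claim that there is $\kappa>0$, independent of $n$, such that whp
$$-\log\bar R_\uparrow(c')\le-(1-\kappa)\log R_\uparrow(c)+o(N).\tag{10}$$
This is an analogue, for frozen wiring, of a classical power inequality for increasing events [13].

Let $\sigma$ be the trajectory of the first network from the silent state, conditioned on $\mathcal U$. Generate its variables, indexed by $v=(t,i)$, one at a time in order of time. Let $p_v$ and $\hat p_v$ be the firing probabilities given the preceding variables, without and with the conditioning. Monotonicity gives $\hat p_v\ge p_v\ge\varphi_0$. With $\mathrm{kl}$ the binary relative entropy, the chain rule gives
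$$-\log R_\uparrow(c)=\mathbb E\sum_v\mathrm{kl}(\hat p_v,p_v).$$

Construct $\sigma'$ on the second network, starting from independent Bernoulli($\varphi_0$) states. Let $p'_v$ be its unconditioned firing probability. Draw $\sigma'_v$ with probability $\max(\hat p_v,p'_v)$, using the same uniform variable as for $\sigma_v$. Then $\sigma'\ge\sigma$, so $\sigma'$ always satisfies $\mathcal U$. The chain rule and convexity give
$$-\log\bar R_\uparrow(c')\le\mathbb E\sum_v\mathrm{kl}\big(\max(\hat p_v,p'_v),p'_v\big).$$

Differentiation in $m$ shows that
$$\mathrm{kl}\big(\max(\hat p,\varphi(m)),\varphi(m)\big)=\frac2T\int_m^\infty(\hat p-\varphi(z))_+\,dz .$$
The ratio $(\hat p-\varphi(z))_+/(1-\varphi(z))$ is nonincreasing. For $z\ge0$ we also have
$$\frac{1-\varphi(z+1)}{1-\varphi(z)}\le\frac{1-\varphi(1)}{1-\varphi(0)}=:1-\kappa_0<1 .$$
So one extra active input multiplies the integral by at most $1-\kappa_0$. Let $\chi_v$ indicate that a new input of $i$ is active in $\sigma(t-1)$, or in $\sigma'(0)$ if $t=1$. Then
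$$-\log\bar R_\uparrow(c')\le\mathbb E\sum_v(1-\kappa_0\chi_v)\,\mathrm{kl}(\hat p_v,p_v).$$

The law of $(\sigma,\sigma'(0))$ does not depend on the new inputs. Except with probability $o(1)$, the states $\sigma'(0),\sigma(1),\dots,\sigma(2n-1)$ all have activity at least $\varphi_0/2$. Each $\mathrm{kl}$ term is at most $\log(1/\varphi_0)$. The average of the last bound over the new inputs is therefore at most the right side of (10), with
$$\kappa=\kappa_0\big(1-e^{-(c'-c)\varphi_0/2}\big).$$
Given the first network, that bound is a sum over $i$ of independent bounded terms. It concentrates, which proves (10).

**(iv) The phases cannot coexist on an interval.** Let $c_-<c<c'<c_+$, and choose $x_u(c')<x_*<x_u(c)$. By (8) and (10), whp
$$R_\uparrow(c)/\bar R_\uparrow(c')\le e^{-\kappa IN+o(N)}.$$
Since $\kappa I$ does not depend on $n$, we may put $\gamma=\kappa I/4$ and then fix $n$ so that (9) holds at $c$ and at $c'$.

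Let $\Lambda=\log[R_\downarrow(c)/R_\uparrow(c)]$. Replacing the $k$ inputs of one neuron by $k'$ others changes the log probability of any trajectory by at most $4n(k+k')/T$. By the Efron–Stein inequality, $\Lambda$ has variance $O(N)$.

If $\mathbb E\Lambda\ge2\gamma N$, then (9) gives $\pi_c(\text{up})\le e^{-\gamma N+o(N)}$ whp. Otherwise, since $R_\downarrow(c')\le R_\downarrow(c)$, whp
$$\pi_{c'}(\text{down})\le e^{\gamma N+\Lambda}\,R_\uparrow(c)/\bar R_\uparrow(c')\le e^{-\gamma N+o(N)}.$$
By Corollary 2, with probability tending to one the stationary activity stays near a single fixed point throughout a block. The only fixed point below $x_*$ at $c$ is $x_0(c)$, and the only one above $x_*$ at $c'$ is $x_1(c')$. Writing $\mathbb E_c$ for the average over the network and $\pi_c$, we obtain
$$\min\big\{\mathbb E_c|x-x_0(c)|,\ \mathbb E_{c'}|x-x_1(c')|\big\}\to0 .\tag{11}$$

**(v) The ends of the bistable range.** Fix any $x_*\in(G(h_1),G(h_2))$. For $c$ near $c_+$ we have $x_u(c)<x_*$. By monotonicity, $R_\downarrow\le e^{-IN}$ holds whp with one $I>0$ for all these $c$.

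Lowering $\theta$ by a small $\eta$ raises $F_c$ by at least $C_1\eta$, with $C_1>0$ uniform in $x$ and in $c\le c_+$. Since $F_{c_+}(x)\ge x$ on $[0,x_*]$, the modified map gains at least $C_1\eta/2$ per step there when $c$ is close enough to $c_+$. It carries 0 above $x_*$ in $\ell=O(1/\eta)$ steps, and the original map then keeps the orbit above $x_*$.

Run the network from the silent state with the lower threshold for $\ell$ steps and the original threshold afterwards. The estimate in step (i) applies to this process as well. So for $n\ge\ell$ it satisfies $\mathcal U$ with probability tending to one. Its relative entropy with respect to the original process is at most $\ell N\eta^2/(2T^2)=O(\eta)N$. Hence $R_\uparrow\ge e^{-O(\eta)N}$ whp.

For small $\eta$ and $\gamma$, (9) now gives $\pi_c(\text{down})\to0$. The activity thus converges to $x_1(c)$ for all $c$ close enough to $c_+$. Raising $\theta$ and starting from the fully active state shows in the same way that it converges to $x_0(c)$ for all $c$ close enough to $c_-$.

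Finally, $\mathbb E_cx$ is nondecreasing in $c$. For large $N$ put $c_N=\inf\{c:\mathbb E_cx\ge x_*\}$. By step (v), $c_N$ stays away from $c_\pm$. Let $c\in(c_-,c_+)$. If $c\le c_N-\delta$, apply (11) to the pair $(c,c+\delta/2)$. The second term is at least $G(h_2)-x_*$, so the first tends to zero. If $c\ge c_N+\delta$, use the pair $(c-\delta/2,c)$ instead. The endpoints $c_\pm$ follow from Corollary 2, monotonicity in $c$, and the continuity of $x_0$ and $x_1$. ∎

Theorem 1 also bears on the scarcity of low sustained activity discussed in Ref. [8]. Take binary neurons with a Poisson number of inputs of mean $c$ and independent synaptic weights of either sign. Suppose that firing requires at least two active inputs. Then $\bar p(x)\le(cx)^2/2$, so $F(x)<x$ from zero up to the first positive fixed point $x_g$ (take $x_g=1$ if there is none). Orbits starting in $(0,x_g)$ decrease to zero, so no invariant measure gives weight to this interval. By Corollary 2, the fraction of time spent in any closed subinterval of $(0,x_g)$ tends to zero, uniformly over all attractors. Inhibition can move $x_g$, but no special configuration sustains an activity inside the gap.

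Because the set of states is arbitrary, the theorem also applies to two copies of one network. Take Kauffman's synchronous Boolean network with $k$ inputs and bias $p$. The mean field map for the normalized Hamming distance is
$$d\mapsto2p(1-p)\big[1-(1-d)^k\big],$$
which is nondecreasing. So whp, for *every* pair of initial states, the distance spends all but a small fraction of the time near zero or near the positive fixed point found in Ref. [1], when that point exists.

Several questions remain. We have not shown that $c_N$ converges, nor which invariant measures are selected for general rules. Updating a single neuron at a time is not covered, and the bound on $n_0$ from Lemma 3 is very large. The restriction to directed wiring cannot simply be dropped. In a symmetric random network where one active input suffices to fire, activating all nonisolated neurons gives a fixed state of activity $1-e^{-c}+o(1)$. This value is not a fixed point of the mean field map $1-e^{-cx}$.
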